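# On the Global Superlinear Convergence of a Localized Newton Method for Nonsmooth Strongly Monotone Elliptic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider Dirichlet problems for elliptic systems whose nonlinearity is a strongly monotone, Lipschitz function of the gradient. Each Newton step is followed by fixed-point steps on a small, computable subset of the domain. Under a summability condition, which we verify for all semialgebraic nonlinearities, $n$ iterations reduce the error by a factor $(C/n)^{cn}$ from every starting point. The subsets used in all local steps have total volume $o(n)$. No regularity or nondegeneracy of the solution is needed. The constants are independent of the right-hand side and, for linear finite elements on quasi-uniform meshes, of the mesh size. An additional transversality-type condition gives a Q-order greater than one. For the continuous problem with at least two components, we prove two lower bounds for deterministic methods. In dimension at least two, no method with a bounded number of evaluations per iteration converges superlinearly on the whole class. If evaluations are charged by volume, the rate $(C/n)^{cn}$ is optimal up to the constants.

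## 1. Introduction

We are concerned with an equation

$$G(u)=0 \tag{1}$$

in a function space. Many multi-step methods improve on the order of Newton's method for (1). One of them is the fifth-order method of Cordero et al. [1],

$$
\begin{aligned}
y_k&=u_k-G'(u_k)^{-1}G(u_k),\\
z_k&=u_k-2\big(G'(u_k)+G'(y_k)\big)^{-1}G(u_k),\\
u_{k+1}&=z_k-G'(y_k)^{-1}G(z_k).
\end{aligned}\tag{2}
$$

Argyros, Argyros, Shakhno and Yarmola [2] proved its semi-local convergence from Lipschitz conditions on $G'$ alone. Their aim was to justify fast methods under weak hypotheses that can be checked without knowing the solution.

A large class of equations lies outside such theories, namely

$$G(u)=-\operatorname{div}a(x,\nabla u)-f,\qquad u\in H_0^1(D;\mathbb R^N), \tag{3}$$

where $a(x,\cdot)$ is strongly monotone and Lipschitz. For instance, let $D=(0,1)$, $f=0$ and

$$a(p)=\begin{cases}p,&|p|\le1,\\ (p+2\operatorname{sign}p)/3,&|p|>1.\end{cases}$$

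The solution is zero. Let $u_0'$ equal $2$ on $(0,t)$, $-2$ on $(t,2t)$ and $0$ elsewhere. Newton's method alternates between $u_0$ and $-u_0$, and Method (2) stays at $u_0$. Yet $\|u_0'\|_2=\sqrt{8t}$ is arbitrarily small. Rounding the corners of $a$ changes nothing.

The obstacle is known as the norm gap. Superposition operators are typically semismooth from $L^q$ to $L^p$ only if $q>p$ [3,4]. For semilinear and control problems, a smoothing solution operator closes this gap. It underlies the mesh-independence theory of [5] and the recent analysis of transversal switching in [6]. Problem (3) provides no such smoothing.

In elastoplasticity, a standard instance of (3), superlinear convergence is known on a fixed mesh [7], after regularization [8], or under additional regularity assumptions on the iterates [9]. The superlinear results for the globalized method of [10] assume semismoothness of the operator itself. Without such assumptions, the mesh-independent rates known to us are linear [11,12].

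We determine what can be achieved for (3), under Hypotheses 1–3 of Section 3.

- A Newton method with local corrections converges globally at the rate $(C/n)^{cn}$, uniformly in the data and in quasi-uniform meshes (Theorem 1). Under a center-Hölder condition in the mean, its Q-order exceeds one (Theorem 2).
- Hypothesis 3 holds for every semialgebraic law with measurable parameters (Theorem 3).
- For $N\ge2$ and dimension $d\ge2$, every deterministic method with a bounded number of evaluations per iteration converges at best linearly on some problem in this class. This includes Method (2). For $N\ge2$, the rate of Theorem 1 is optimal among deterministic methods, up to the constants, when evaluations are charged by volume (Theorem 4).

Solving the nonlinear problem locally where Newton's model is poor is known as nonlinear elimination [13,14]. What is new here is the choice of the set and the proof that a set of vanishing volume suffices. We use the higher integrability theory of Meyers and Gehring [15]. Theorem 3 is a uniform version of the semismoothness of tame maps [16]. The passage from a summable sequence to a rate $n^{-cn}$ is familiar from quasi-Newton methods [17]. The lower bounds use the resisting-oracle idea of [18]. A related bound for abstract contractions appears in [19].

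Section 2 contains the localization estimates, and Section 3 the method and its convergence. The lower bounds are proved in Section 4, and examples follow in Section 5.

## 2. Localization Estimates

Let $D\subset\mathbb R^d$ be a bounded Lipschitz domain, scaled so that $|D|=1$. To include elasticity, we allow two choices of the differential operator:

- $\mathcal Eu=\nabla u$, with values in $\mathbb M=\mathbb R^{N\times d}$;
- $N=d$ and $\mathcal Eu=\frac12(\nabla u+\nabla u^T)$, with values in the space $\mathbb M$ of symmetric matrices.

The space $V$ is either $H_0^1(D;\mathbb R^N)$ or its subspace of continuous piecewise linear functions on a quasi-uniform triangulation of $D$. In the second case, each simplex has diameter at most $h$ and contains a ball of diameter $c_{\rm mesh}h$.

Functions are extended by zero outside $D$. We write $(\cdot,\cdot)$ for the $L^2$ product, $\|v\|=\|\mathcal Ev\|_2$ for the norm of $V$, and $\|\cdot\|_*$ for the dual norm. Korn's inequality gives $\|\nabla v\|_2\le\sqrt2\|\mathcal Ev\|_2$ for compactly supported $v$. For an open set $O\subset\mathbb R^d$, put

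$$V(O)=\{v\in V:\ v=0\text{ a.e. outside }O\}.$$

Fix $0<\mu<L$. A measurable field $B$ of linear maps on $\mathbb M$ is *admissible* if $B\xi:\xi\ge\mu|\xi|^2$ and $|B\xi|\le L|\xi|$ for all $\xi$. In Sections 2 and 3, constants and exponents depend only on $D,N,\mu,L,c_{\rm mesh}$ unless stated otherwise. For a ball $U$, $tU$ is its concentric dilate, and $[\varphi]_{s,U}=(|U|^{-1}\int_U|\varphi|^s)^{1/s}$.

The first lemma is classical for $V=H_0^1$. We prove it to show that it is uniform in $h$.

**Lemma 1.** *There are exponents $1<s<2<s'$ with the following property. Let $B$ be admissible, and let $g\in V$ satisfy $(B\mathcal Eg,\mathcal Ev)=0$ for all $v\in V(O)$. Then*

$$[\nabla g]_{s',U}\le C[\nabla g]_{s,4U}\qquad\text{whenever }4U\subset O.$$

**Proof.** Put $s=(2d+1)/(d+1)$. We first show that

$$[\nabla g]_{2,U}\le C[\nabla g]_{s,4U}\qquad\text{if }4U\subset O. \tag{4}$$

Let $\rho$ be the radius of $U$. In the discrete case with $h>\rho$, every simplex $T$ meeting $U$ satisfies $|T\cap2U|\ge c|U|$. Since $\nabla g$ is constant on $T$, (4) follows.

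In the other cases, take a cutoff $0\le\zeta\le1$ with $\zeta=1$ on $U$, $\zeta=0$ outside $2U$ and $|\nabla\zeta|\le1/\rho$. Let $\tilde g$ be $g$ minus its mean over $3U$ if $3U\subset D$, and let $\tilde g=g$ otherwise. Test the equation with $v=\zeta^2\tilde g$, or with its nodal interpolant in the discrete case. Then $v\in V(O)$ and

$$|\mathcal Ev-\bar\zeta^2\mathcal Eg|\le C\rho^{-1}\bar\zeta\,\bar g.$$

Here $\bar\zeta=\zeta$ and $\bar g=|\tilde g|$ in the continuous case. In the discrete case, they are the maxima of these functions on each simplex, and the bound follows from

$$\nabla v-\bar\zeta^2\nabla g=\sum_j\big(\zeta(x_j)^2-\bar\zeta^2\big)\,\tilde g(x_j)\otimes\nabla\phi_j,$$

where $x_j$ are the vertices and $\phi_j$ the barycentric coordinates.

Admissibility now gives $\|\bar\zeta\mathcal Eg\|_2\le C\rho^{-1}\|\tilde g\|_{L^2(3U)}$. By Korn's inequality for $\zeta\tilde g$, the same bound holds for $\|\nabla g\|_{L^2(U)}$. If $3U\not\subset D$, then $g$ vanishes on a fixed fraction of $4U$, because $D$ is Lipschitz. In either case, the Sobolev–Poincaré inequality yields (4).

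Covering $U$ by balls of radius $\rho/4$, we obtain $[\nabla g]_{2,U}\le C[\nabla g]_{s,2U}$ whenever $2U\subset O$. Gehring's lemma [15, Chapter V] states that this implies $[\nabla g]_{s',U}\le C[\nabla g]_{2,2U}$ for the same balls, with some $s'>2$. Combining the last two inequalities proves the lemma. $\square$

For $r\in L^2(D;\mathbb M)$ and $\eta>0$, define

$$
\begin{gathered}
\kappa=\|r\|_1/\eta,\qquad E=\{x\in D:\ |r(x)|>\eta\},\\
O(r,\eta)=\bigcup\big\{U\text{ an open ball}:\ |U\cap E|>\sqrt\kappa\,|U|\big\}.
\end{gathered}\tag{5}
$$

Since $|E|\le\kappa$, the weak-type maximal inequality gives

$$|O(r,\eta)|\le3^d\sqrt\kappa. \tag{6}$$

The next lemma shows that the response to the source $r$ is almost supported in this set, whatever the coefficients are.

**Lemma 2.** *There is $\gamma\in(0,1/4)$ with the following property. Let $B$ be admissible, let $\|r\|_2\le2L\eta$, and let $w\in V$ satisfy $(B\mathcal Ew,\mathcal Ev)=(r,\mathcal Ev)$ for all $v\in V$. Then, with $O=O(r,\eta)$,*

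$$\operatorname{dist}(w,V(O))\le C\kappa^\gamma\eta,\qquad \|\mathcal Ew\|_1\le C\kappa^\gamma\eta. \tag{7}$$

**Proof.** We have $\|w\|\le2L\eta/\mu$, and $w=0$ if $\kappa=0$. So we may assume $0<\kappa<1/4$.

By the Lax–Milgram lemma, there is $g\in w+V(O)$ with $(B\mathcal Ev,\mathcal Eg)=0$ for all $v\in V(O)$. Lemma 1 applies to $g$ with the field $B^T$. Since $\int_{D\setminus E}|r|^2\le\kappa\eta^2$,

$$
\mu\|g\|^2\le(B\mathcal Eg,\mathcal Eg)=(B\mathcal Ew,\mathcal Eg)=(r,\mathcal Eg)
\le\sqrt\kappa\,\eta\|g\|+2L\eta\|\nabla g\|_{L^2(E)}. \tag{8}
$$

Let $x\in E$ be a density point of $E$. By continuity in the radius, there is a ball $U_x$ centered at $x$ with $|20U_x\cap E|=2\sqrt\kappa\,|20U_x|$. These balls have bounded radii, and

$$20U_x\subset O,\qquad |5U_x\cap E|\le C\sqrt\kappa\,|5U_x|.$$

Vitali's lemma selects disjoint balls $U_i$ such that the balls $5U_i$ cover almost all of $E$. Put $\gamma=(1-2/s')/4$, and let $\mathcal M$ be the uncentered maximal operator. Hölder's inequality and Lemma 1 give

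$$
\int_{E\cap5U_i}|\nabla g|^2\le C\kappa^{2\gamma}|U_i|\,[\nabla g]_{s',5U_i}^2
\le C\kappa^{2\gamma}|U_i|\,[\nabla g]_{s,20U_i}^2
\le C\kappa^{2\gamma}\int_{U_i}\big(\mathcal M|\nabla g|^s\big)^{2/s}.
$$

We sum over $i$ and use the boundedness of $\mathcal M$ on $L^{2/s}$. This gives $\|\nabla g\|_{L^2(E)}\le C\kappa^\gamma\|g\|$. By (8), $\|g\|\le C\kappa^\gamma\eta$, which is the first estimate.

Finally, $\mathcal Ew=\mathcal Eg$ a.e. outside $O$. Hence $\|\mathcal Ew\|_1\le|O|^{1/2}\|w\|+\|g\|$, and (6) gives the second estimate. $\square$

## 3. Global Convergence

For $f\in V^*$, define $G:V\to V^*$ by

$$\langle G(u),v\rangle=(a(\cdot,\mathcal Eu),\mathcal Ev)-\langle f,v\rangle.$$

We use the following conditions.

**Hypothesis 1.** *The map $a:D\times\mathbb M\to\mathbb M$ is Borel, $a(\cdot,0)\in L^2$, and for all $x,p,q$,*

$$(a(x,p)-a(x,q)):(p-q)\ge\mu|p-q|^2,\qquad |a(x,p)-a(x,q)|\le L|p-q|. \tag{9}$$

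**Hypothesis 2.** *A Borel family $A(x,p)$ of linear maps on $\mathbb M$ is given, with $A\xi:\xi\ge\mu|\xi|^2$ and $|A\xi|\le L|\xi|$.*

The family $A$ plays the role of $\partial a/\partial p$. Its relative linearization error is

$$\theta(x,p,q)=\frac{|a(x,q)-a(x,p)-A(x,q)(q-p)|}{|q-p|}\le2L,\qquad\theta(x,p,p)=0.$$

**Hypothesis 3.** *There is $\Lambda$ such that, for all $x$ and $p$,*

$$\sum_{j\in\mathbb Z}\omega_j(x,p)\le\Lambda,\qquad\text{where}\quad\omega_j(x,p)=\sup_{2^j\le|q-p|<2^{j+1}}\theta(x,p,q).$$

This condition limits the number of scales at which linearization is poor, but not their location. None of the hypotheses involves the solution.

Under Hypothesis 1, Equation (1) has a unique solution $u_*$. Define the invertible operator $G'(u)$ by $\langle G'(u)w,v\rangle=(A(\cdot,\mathcal Eu)\mathcal Ew,\mathcal Ev)$. It need not be a Fréchet derivative.

For a closed subspace $W\subset V$, the Zarantonello step [11] is

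$$\Phi_W(u)=u-\mu L^{-2}w,\qquad\text{where } w\in W,\quad(\mathcal Ew,\mathcal Ev)=\langle G(u),v\rangle\ \text{ for all }v\in W.$$

By (9), $\Phi_W$ is a contraction of each affine space $u+W$, with factor $\lambda=(1-\mu^2/L^2)^{1/2}$.

We omit the argument $x$ and define the method by

$$
\begin{aligned}
y_k&=u_k-G'(u_k)^{-1}G(u_k),\\
z_k&=\big(\Phi_{V(O_k)}\big)^{m_k}(y_k),\\
u_{k+1}&=\begin{cases}z_k,&\|G(z_k)\|_*\le\lambda\|G(u_k)\|_*,\\ \Phi_V(u_k),&\text{otherwise,}\end{cases}
\end{aligned}\tag{10}
$$

where

$$r_k=a(\mathcal Ey_k)-a(\mathcal Eu_k)-A(\mathcal Eu_k)\mathcal E(y_k-u_k),\qquad\eta_k=\|y_k-u_k\|,$$

$$\kappa_k=\|r_k\|_1/\eta_k,\qquad O_k=O(r_k,\eta_k),\qquad m_k=\max\{0,\lceil\ln(1/\kappa_k)\rceil\}.$$

Note that $\langle G(y_k),v\rangle=(r_k,\mathcal Ev)$. If $r_k=0$, then $y_k=u_*$ and the method stops; the remaining terms in the estimates below are then read as zero.

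An iteration needs at most three new evaluations of $(a,A)$ on $D$ and three linear solves on $D$. It also needs $m_k$ evaluations and $m_k$ constant-coefficient solves on $O_k$. We measure this local work by

$$\ell_k=m_k|O_k|.$$

On a quasi-uniform mesh, $V(O_k)$ has at most $C|O_k|h^{-d}$ unknowns. Thus $\ell_k$ bounds, up to a constant, the total size of the local systems relative to one global system.

Put

$$\varepsilon_k=\|u_k-u_*\|,\qquad R_k=\|G(u_k)\|_*,$$

$$X_k=\frac{|\mathcal E(u_k-u_*)|}{\varepsilon_k},\qquad\theta_k=\theta(\cdot,\mathcal Eu_*,\mathcal Eu_k),\qquad\sigma_k=\int_D\theta_kX_k.$$

The numbers $\varepsilon_k$, $R_k$ and $\eta_k$ are comparable, with constants depending on $\mu$ and $L$. Also $\|X_k\|_2=1$ and $\sigma_k,\kappa_k\le2L$.

**Lemma 3.** *Assume Hypotheses 1 and 2. Then $R_{k+1}\le\lambda R_k$, and there is $\nu\in(0,1)$ such that*

$$\frac{\|G(z_k)\|_*}{R_k}+\frac{\varepsilon_{k+1}}{\varepsilon_k}+\ell_k\le C\sigma_k^\nu. \tag{11}$$

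**Proof.** Since $\|\Phi_V(u)-u\|=\mu L^{-2}\|G(u)\|_*$, the contraction property gives $\|G(\Phi_V(u))\|_*\le\lambda\|G(u)\|_*$. Hence

$$R_{k+1}\le\min\{\lambda R_k,\ \|G(z_k)\|_*\}. \tag{12}$$

Let $w=y_k-u_*$. We apply Lemma 2 to $w$ twice.

First, put $\tilde r=a(\mathcal Eu_*)-a(\mathcal Eu_k)+A(\mathcal Eu_k)\mathcal E(u_k-u_*)$. Then

$$(A(\mathcal Eu_k)\mathcal Ew,\mathcal Ev)=(\tilde r,\mathcal Ev)\quad\text{for all }v\in V,\qquad\|\tilde r\|_2\le2L\varepsilon_k,\qquad\|\tilde r\|_1=\sigma_k\varepsilon_k.$$

Lemma 2 with $\eta=\varepsilon_k$ gives $\|\mathcal Ew\|_1\le C\sigma_k^\gamma\varepsilon_k$. Moreover,

$$r_k=\tilde r+a(\mathcal Ey_k)-a(\mathcal Eu_*)-A(\mathcal Eu_k)\mathcal Ew,$$

so $|r_k|\le|\tilde r|+2L|\mathcal Ew|$. Therefore

$$\kappa_k\le C\sigma_k^\gamma. \tag{13}$$

Second, put $\xi=\mathcal Ew$ and $b=a(\mathcal Ey_k)-a(\mathcal Eu_*)$. Define

$$B=|\xi|^{-2}\big((b:\xi)I+b\otimes\xi-\xi\otimes b\big),$$

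with $B=\mu I$ where $\xi=0$. Where $\xi\neq0$, the symmetric part of $B$ is $|\xi|^{-2}(b:\xi)I$, and its norm is $|b|/|\xi|$. So $B$ is admissible by (9). Since $B\xi=b$,

$$(B\mathcal Ew,\mathcal Ev)=\langle G(y_k),v\rangle=(r_k,\mathcal Ev).$$

Lemma 2 with $\eta=\eta_k$ gives $\operatorname{dist}(w,V(O_k))\le C\kappa_k^\gamma\eta_k$.

Let $\bar z$ be the fixed point of $\Phi_{V(O_k)}$ in $y_k+V(O_k)$. Then $G(\bar z)$ vanishes on $V(O_k)$. For every $v\in V(O_k)$,

$$\mu\|\bar z-u_*\|^2\le\langle G(\bar z),\bar z-u_*\rangle=\langle G(\bar z),w-v\rangle\le L\|\bar z-u_*\|\,\|w-v\|.$$

Thus $\|\bar z-u_*\|\le C\kappa_k^\gamma\varepsilon_k$. Furthermore,

$$\|z_k-\bar z\|\le\lambda^{m_k}\|y_k-\bar z\|\le C\kappa_k^{\ln(1/\lambda)}\varepsilon_k.$$

With $\gamma_1=\min\{\gamma,\ln(1/\lambda)\}$, we obtain $\|z_k-u_*\|\le C\kappa_k^{\gamma_1}\varepsilon_k$. By (6), also $\ell_k\le C\kappa_k^{1/4}\le C\kappa_k^{\gamma_1}$. Together with (12) and (13), this proves (11) with $\nu=\gamma\gamma_1$. $\square$

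We can now prove the main result.

**Theorem 1.** *Assume Hypotheses 1–3, and put $P=3/\nu$. There is a constant $C$, depending only on $D,N,\mu,L,\Lambda,c_{\rm mesh}$, such that for every $f\in V^*$ and every $u_0\in V$, Method (10) satisfies*

$$\sum_{k\ge0}\left[\Big(\frac{\varepsilon_{k+1}}{\varepsilon_k}\Big)^P+\ell_k^P\right]\le C. \tag{14}$$

*In particular, it converges Q-superlinearly, and for all $n\ge1$,*

$$\|u_n-u_*\|\le\Big(\frac Cn\Big)^{n/P}\|u_0-u_*\|,\qquad\sum_{k<n}\ell_k\le Cn^{1-1/P}. \tag{15}$$

*The second alternative in (10) is used at most $C$ times.*

**Proof.** Put $Y_k=\min\{X_k,1/X_k\}$, with $Y_k=0$ where $X_k=0$. Then $X_k=Y_k^{1/3}\max\{X_k,X_k^2\}^{2/3}$. Hölder's inequality and $\|X_k\|_2=1$ give

$$\sigma_k^3\le\Big(\int_D\theta_kY_k\Big)\Big(\int_D\theta_k\max\{X_k,X_k^2\}\Big)^2\le16L^2\int_D\theta_kY_k. \tag{16}$$

Fix $x$ and write $\omega_j=\omega_j(x,\mathcal Eu_*(x))$. If $2^j\le|\mathcal E(u_k-u_*)(x)|<2^{j+1}$, then

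$$\theta_k(x)Y_k(x)\le C\omega_j\min\{2^j/R_k,\ R_k/2^j\}.$$

Since $R_{k+1}\le\lambda R_k$, the sum of these minima over $k$ is at most $2/(1-\lambda)$ for each $j$. Hypothesis 3 therefore gives $\sum_k\theta_k(x)Y_k(x)\le C\Lambda$.

Integrating and using (16), we find $\sum_k\sigma_k^3\le C\Lambda$. Now (11) implies (14). The first bound in (15) follows from the arithmetic–geometric mean inequality, and the second from Hölder's inequality.

If the second alternative is used at step $k$, then $\lambda<C\sigma_k^\nu$ by (11). This can happen only a bounded number of times. $\square$

A faster rate follows from an averaged analogue, taken at the solution, of the center-Lipschitz condition in [2]. Put

$$\Omega(t)=\int_D\ \sup_{|q-\mathcal Eu_*(x)|\le t}\theta(x,\mathcal Eu_*(x),q)\,dx.$$

The integrand is Lebesgue measurable by the measurable projection theorem.

**Theorem 2.** *Assume Hypotheses 1 and 2, and let $u_0\in V$ be arbitrary.*

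*(i) If $\Omega(t)\to0$ as $t\to0$, then Method (10) converges Q-superlinearly and $\ell_k\to0$.*

*(ii) If $\Omega(t)\le L_0t^\beta$ for some $\beta>0$ and all $t>0$, then*

$$\varepsilon_{k+1}\le C\varepsilon_k^{1+\nu\beta/(2+\beta)},\qquad\sum_k\ell_k<\infty,$$

*where $C$ also depends on $L_0$.*

**Proof.** By Lemma 3, $\varepsilon_k\le C\lambda^k\varepsilon_0$. For $T>0$, splitting $D$ into $\{X_k\le T\}$ and $\{X_k>T\}$ gives

$$\sigma_k\le T\,\Omega(T\varepsilon_k)+2L/T.$$

In case (i), it follows that $\sigma_k\to0$. In case (ii), the choice $T=\varepsilon_k^{-\beta/(2+\beta)}$ gives $\sigma_k\le(L_0+2L)\varepsilon_k^{\beta/(2+\beta)}$. Both assertions now follow from (11). $\square$

It remains to show that Hypothesis 3 is widely satisfied.

**Theorem 3.** *Let $\Theta\subset\mathbb R^m$ and $\hat a:\Theta\times\mathbb M\to\mathbb M$ be semialgebraic, and let every $\hat a(\vartheta,\cdot)$ satisfy (9). Put $a(x,p)=\hat a(\vartheta(x),p)$ for a Borel map $\vartheta:D\to\Theta$. Let $A$ be any Borel selection of the Clarke Jacobian of $a$ with respect to $p$. Then Hypotheses 2 and 3 hold, with $\Lambda$ depending only on $\hat a$.*

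**Proof.** The bounds in Hypothesis 2 hold for derivatives and pass to limits and convex combinations.

For Hypothesis 3, we use three facts. The first two are in [20]. The third is [21, Theorem 5.8], applied to each component.

1. A semialgebraic family of nonempty sets has a semialgebraic selection.
2. The members of a semialgebraic family of functions of one variable are piecewise $C^1$ and monotone, with a uniformly bounded number of pieces.
3. If $F$ is semialgebraic and Lipschitz and $q(t)$ is an absolutely continuous curve, then for almost every $t$ we have $(F\circ q)'(t)=Jq'(t)$ for all $J\in\partial F(q(t))$.

Write $F=\hat a(\vartheta,\cdot)$. For $t>0$, define

$$\omega(t)=t^{-1}\max\big\{|F(q)-F(p)-J(q-p)|:\ |q-p|=t,\ J\in\partial F(q)\big\}.$$

The maximum is attained because $\partial F$ is bounded and has a closed graph. This graph is semialgebraic, jointly with $\vartheta$. So we can choose maximizers $q(t),J(t)$ that are semialgebraic in $(\vartheta,p,t)$. Put

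$$e(t)=\frac{q(t)-p}{t},\qquad\psi(t)=\frac{F(q(t))-F(p)}{t}.$$

The functions $e,\psi,\omega$ are bounded by $1,L,2L$. By the second fact, their total variations on $(0,\infty)$ are bounded independently of $\vartheta$ and $p$.

The third fact gives $(t\psi)'=J(te)'$ almost everywhere. Hence

$$\omega=|\psi-Je|=t\,|Je'-\psi'|,$$

and so $\int_0^\infty\omega(t)\,dt/t\le L\operatorname{Var}e+\operatorname{Var}\psi$. Finally,

$$\sum_{j\in\mathbb Z}\ \sup_{2^j\le t<2^{j+1}}\omega(t)\le\frac1{\ln2}\int_0^\infty\omega(t)\frac{dt}t+\operatorname{Var}\omega,$$

and the right-hand side is bounded uniformly. $\square$

## 4. Lower Bounds

In this section, $\mathcal E=\nabla$, $V=H_0^1(D;\mathbb R^N)$, $N\ge2$, $f=0$ and $u_0=0$.

An *evaluation* is a pair $(Z,p)$ consisting of a Borel set $Z\subset D$ and a Borel field $p:Z\to\mathbb M$. It returns $a(x,p(x))$ and $A(x,p(x))$ for all $x\in Z$, and its *volume* is $|Z|$.

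We consider deterministic methods that learn about $a$ only through evaluations. In step $n$, such a method makes finitely many adaptively chosen evaluations of total volume at most one, and then outputs $u_n\in V$. All other computation is free, and memory is unlimited.

A method is *global* if each step consists of a single evaluation with $Z=D$. One such evaluation at $p=\nabla u$ determines $G(u)$ and $G'(u)$. An iteration of Method (2), for example, amounts to three global steps.

**Theorem 4.** *There are an absolute constant $\Lambda_0$ and constants $c,C>0$ depending only on $D$ with the following property. For every deterministic method and every $\delta>0$, there is a problem with $\|u_*\|\le\delta$ such that:*

*(a) if $d\ge2$ and the method is global, then $\|u_n-u_*\|\ge c^n\delta$ for all $n\ge1$;*

*(b) in every case, $\|u_n-u_*\|\ge(n+1)^{-Cn}\delta$ for all $n\ge1$.*

*The problem satisfies Hypotheses 1–3 with $\mu=1/2$, $L=3/2$ and $\Lambda=\Lambda_0$. Each $a(x,\cdot)$ is piecewise affine with at most five pieces.*

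**Proof.** We hide a chain of perturbations of the Laplacian. Each one can be found only after the preceding one is known. We give parallel constructions for (a) and (b). When (a) applies, it implies (b).

*Step 1: Geometry.* Assume $0\in D$. Let $\mathcal G$ be the Dirichlet Green function of $-\Delta$, and put $K(x,y)=\partial_{x_1}\partial_{y_1}\mathcal G(x,y)$ for $x\ne y$. If $d=1$, then $K=-1$. If $d\ge2$, then near the origin

$$K(x,y)=c_d|z|^{-d}\big(1-d\,z_1^2/|z|^2\big)+O(1),\qquad z=x-y,\quad c_d>0.$$

Let $U_i$ be the ball with center $(2^{-i}\rho,0,\dots,0)$ and radius $2^{-i}\rho/10$, where $\rho$ is small. For points in different balls, $z_1^2/|z|^2\ge4/5$. For $i\ge0$, define cells $D_i$ and fractions $\alpha_i$ as follows.

- In case (a), $D_i=U_i$ and $\alpha_i=1/2$.
- In case (b), $D_i=U_0$ for even $i$, $D_i=U_1$ for odd $i$, and $\alpha_i=\frac12(i+2)^{-2}$. Here $\sum_i\alpha_i<1/2$.

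We shall choose disjoint Borel sets $S_j\subset D_j$ with $|S_j|=\alpha_j|D_j|$. Put $k_j(x)=\int_{S_j}K(x,y)\,dy$. The formula for $K$ gives constants $c_0,C_0>0$ such that, for $x\in D_i$ with $i-j$ odd,

$$|k_j(x)|\le C_0,\qquad\text{and}\qquad|k_j(x)|\ge c_0\alpha_j\ \text{ if }j<i. \tag{17}$$

Fix $0<b<\min\{c_0/320,\ 1/(2+C_0)\}$. Put $\delta_0=\delta$ and $\delta_{i+1}=b\alpha_i\delta_i$.

*Step 2: The equation.* The superscript $(i)$ denotes the first component if $i$ is even and the second if $i$ is odd. For a matrix $p$, let $p^{(i)}$ be its entry in that row and the first column, and let $e^{(i)}$ be the corresponding basis matrix.

Given amplitudes $0<t_j\le\delta_j/2$, set $Q_{-2}=Q_{-1}=0$ and $Q_n=Q_{n-2}+t_nk_n$. Let $\chi(t)=\min\{1,\max\{0,2-|t|\}\}$. Define $a(x,p)=p$ outside $\bigcup_iS_i$, and

$$a(x,p)=p-t_i\,\chi\Big(\frac{p^{(i)}-Q_{i-1}(x)}{\delta_i}\Big)e^{(i+1)},\qquad x\in S_i. \tag{18}$$

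Let $A$ be the derivative where it exists, and the identity at the breakpoints. The perturbation in (18) has Lipschitz constant at most $1/2$, involves only two entries of $p$, and belongs to a fixed semialgebraic family. By Theorem 3, Hypotheses 1–3 hold as stated.

Let $u_*$ solve the linear problem

$$(\nabla u_*,\nabla v)=\sum_jt_j\int_{S_j}\partial_1v^{(j+1)}\qquad\text{for all }v\in V.$$

Then $\|u_*\|\le\delta$. On $S_i$, we have $\partial_1u_*^{(i)}=\sum_{j:\,i-j\text{ odd}}t_jk_j$, so

$$|\partial_1u_*^{(i)}-Q_{i-1}|\le C_0\sum_{j>i}\delta_j\le\delta_i. \tag{19}$$

Thus $\chi=1$ in (18) at $p=\nabla u_*$, and $u_*$ solves the nonlinear equation.

*Step 3: Choice of the sets and amplitudes.* In case (a), a *round* is one step. In case (b), we divide each step into $m_0=\lceil4/|U_1|\rceil$ consecutive rounds of volume at most $|U_1|/4$, splitting the sets $Z$ where necessary. Let $w_n$ be the latest output after $n$ rounds, with $w_0=0$.

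Choose $S_0$ arbitrarily with the prescribed measure. Suppose that $S_0,\dots,S_n$ and $t_0,\dots,t_{n-1}$ are fixed and that $n$ rounds have been answered. Let $\mathcal L_n$ be the list consisting of:

- the evaluations made in these rounds;
- the pairs $(D,\nabla w_m)$ for $m\le n$;
- in case (a), the evaluation of round $n+1$, which is already determined.

The pairs added between $\mathcal L_{n-1}$ and $\mathcal L_n$ satisfy $\sum|Z\cap D_i|\le2|D_i|$ for every $i$. Writing $i=n+1+2m$, define

$$\Psi_n=\sum_{m\ge0}2^{-m}\sum_{(Z,p)\in\mathcal L_n}\frac{\big|\{x\in Z\cap D_i:\ |p^{(i)}(x)-Q_n(x)|\le2\delta_{n+1}\}\big|}{|D_i|}. \tag{20}$$

For negative indices, the lists are empty and $\Psi_n=0$. We show by induction that $t_n$ can be chosen so that $\Psi_n\le1/4$.

Consider the 40 candidates $t_n=l\delta_n/80$, $l=1,\dots,40$. By (17), the resulting values of $Q_n(x)$ are separated by at least $c_0\alpha_n\delta_n/80>4\delta_{n+1}$. So, for fixed $m$, $(Z,p)$ and $x$, at most one candidate satisfies the inequality in (20). If one does and $n\ge2$, then

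$$|p^{(i)}(x)-Q_{n-2}(x)|\le2\delta_{n+1}+C_0\delta_n\le2\delta_{n-1}.$$

Now sum $\Psi_n$ over all candidates. The pairs in $\mathcal L_{n-2}$ contribute at most $2\Psi_{n-2}\le1/2$. The newer pairs contribute at most $4\sum_m2^{-m}=8$. Hence some candidate has $\Psi_n\le1/4$, and we fix it.

Answer round $n+1$ using (18) on $S_0,\dots,S_n$ and $a(x,p)=p$ elsewhere. Call a point $x\in D_{n+1}$ *exposed* if

$$x\in Z\quad\text{and}\quad|p^{(n+1)}(x)-Q_n(x)|\le2\delta_{n+1}$$

for some pair $(Z,p)$ in $\mathcal L_n$ or in round $n+1$. The list $\mathcal L_n$ exposes at most a quarter of $D_{n+1}$, since $\Psi_n\le1/4$. Round $n+1$ exposes nothing new in case (a), and at most another quarter in case (b).

We can therefore choose $S_{n+1}$, of measure $\alpha_{n+1}|D_{n+1}|$, among the unexposed points outside the earlier sets. In case (b), this uses $\sum_i\alpha_i<1/2$. Adding the perturbation on $S_{n+1}$ changes no answer already given, whatever $t_{n+1}$ is. The induction continues, and all answers agree with the final law (18).

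*Step 4: The error.* Since $(D,\nabla w_n)\in\mathcal L_n$, we have $|\partial_1w_n^{(n+1)}-Q_n|>2\delta_{n+1}$ on $S_{n+1}$. By (19),

$$\|w_n-u_*\|\ge\delta_{n+1}|S_{n+1}|^{1/2}=\delta\,b^{n+1}\Big(\prod_{i=0}^n\alpha_i\Big)\big(\alpha_{n+1}|D_{n+1}|\big)^{1/2}.$$

For $n\ge1$, this is at least $c^n\delta$ in case (a), where $u_n=w_n$. It is at least $(n+1)^{-Cn}\delta$ in case (b). There $u_n=w_{m_0n}$, and enlarging $C$ completes the proof. $\square$

**Corollary 1.** *In the setting of this section, let $d\ge2$, and consider all problems satisfying Hypotheses 1–3 with $\mu=1/2$, $L=3/2$ and $\Lambda=\Lambda_0$. As $\varepsilon\to0$, the least total evaluation volume with which a deterministic method guarantees $\|u-u_*\|\le\varepsilon\|u_0-u_*\|$ has the exact order*

$$\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}.$$

*For global methods, it has the exact order $\ln(1/\varepsilon)$.*

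**Proof.** The lower bounds follow from Theorem 4. By (15), $n$ iterations of Method (10) use volume $O(n)$, which gives the first upper bound. Iterating $\Phi_V$ gives the second. $\square$

## 5. Examples

**Example 1.** One implicit time step of von Mises elastoplasticity with linear kinematic hardening leads to the symmetric gradient and the law

$$a(x,p)=k(x)(\operatorname{tr}p)I+m(x)\Big[b(x)\operatorname{dev}p+(1-b(x))\,\Pi_{y(x)}\big(\operatorname{dev}p-z(x)\big)\Big].$$

Here $\Pi_y$ is the projection onto the ball of radius $y\ge0$, and the trace-free field $z\in L^2$ records the loading history. Assume that all parameters are Borel, that $k$ and $m$ lie between two positive constants, and that $0<b_0\le b\le1$.

This law is semialgebraic and satisfies Hypothesis 1. By Theorems 1 and 3, estimate (15) holds for the Dirichlet problem. The constants are independent of the load, the history, the yield radius and $h$. Nothing is assumed about the plastic zone.

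Suppose, in addition, that $y\ge y_0>0$ and

$$\Big|\big\{x\in D:\ \big|\,|\operatorname{dev}\mathcal Eu_*-z|-y\,\big|\le t\big\}\Big|\le Ct\qquad\text{for all }t>0.$$

This holds when the yield function grows linearly away from a Lipschitz interface, that is, for a transversal crossing. Outside this set, $A(x,\cdot)$ is uniformly Lipschitz on the ball of radius $t$ about $\mathcal Eu_*(x)$. Hence $\Omega(t)\le L_0t$, and Theorem 2(ii) applies with $\beta=1$.

**Example 2.** Let $a$ satisfy Hypothesis 1, and let $A=\partial a/\partial p$ be Hölder continuous in $p$ with exponent $\beta$, uniformly in $x$. Then $\Omega(t)\le L_0t^\beta$ for every $f\in V^*$, even if $\nabla u_*$ is unbounded. Method (10) reaches accuracy $\varepsilon$ in $O(\ln\ln(1/\varepsilon))$ iterations, with local work that stays bounded as $\varepsilon\to0$. This covers the rounded version of the example in Section 1, on which Newton's method and Method (2) fail.

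## 6. Conclusions

For strongly monotone Lipschitz systems with semialgebraic laws, Newton's method with corrections on sets of vanishing volume converges globally and superlinearly. The bounds do not depend on the data or on the size of a quasi-uniform mesh. For $d,N\ge2$, no deterministic method with a bounded number of evaluations per iteration has this property, and our rate per unit volume is optimal up to the constants.

The exponents come from Gehring's lemma and may be small when $L/\mu$ is large. We do not prove quadratic convergence in the transversal case. The lower bounds use nonvariational systems, and we do not establish them for scalar equations or for the particular law in Example 1.
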